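# Limits on Estimating a Mean Viral Load Trajectory from Test Pairs with Unknown Time Origins

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean viral load on the $d$ days after infection can be identified from pairs of tests with unknown infection dates. We study how the attainable precision depends on the gaps between the two tests, for distinct daily means and stationary Gaussian noise of variance $\sigma^2$. For large $\sigma$, the asymptotic variance bound for the trajectory and the distribution of the first test day is of order $\sigma^{2e}/n$. If the covariance is known and $K$ distinct gaps are used, $e$ is at least the smallest $r$ with $r+Kr(r+1)/2\ge 2d-1$. For the gaps $1,\ldots,K$, and for many other designs, this is the exact exponent at almost every parameter, even for the trajectory alone. At the worst parameter, again with known covariance, $e$ lies between $g$ and $2g+1$, where $g$ is the largest spacing among $0$, the gaps and $d-1$. If the stationary covariance is unknown, then at almost every parameter the best possible exponent, $e=2$, is attained exactly when all $d-1$ gaps are used. We also give lower bounds that hold at every noise level.

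**Keywords:** Ct-value, Fisher Information, Gaussian Mixture, Lower Bound, Study Design

## 1 Introduction

Viral load (VL) rises for a few days after infection and then declines. Its mean trajectory informs decisions such as the length of isolation. Routine testing rarely records the day of infection, but it produces many people who were tested twice with a known gap between the tests. Woodbridge et al. (2023) modelled such pairs as a Gaussian mixture over the unknown day of the first test. They proved identifiability when every gap occurs, and fitted the model by an EM algorithm. In their simulations, uniformly distributed gaps gave better estimates than gaps of two or three days. They left the analysis of this choice as an open direction.

The closest theory concerns multi-reference alignment, where a signal is observed after a random cyclic shift. At high noise, the sample size needed there is governed by the lowest order of moments that determines the signal. This order is typically three for uniform shifts (Perry et al., 2019) and two for non-uniform shifts (Abbe et al., 2019). Zehni et al. (2018) used such moments to recover a signal from short segments. Bandeira et al. (2023), Fan et al. (2024) and Balanov et al. (2026) relate local recovery and Fisher information to the rank of the Jacobian of the moments. That rank must be computed separately for each model. For mixtures with unrelated component means it is given by the theorem of Alexander and Hirschowitz (1995); see Améndola et al. (2018). In the VL model the components share their coordinates, and the trajectory ends in a steady state. We know of no earlier lower bound or rank computation for it.

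In this paper we show that two features of the design limit every estimator.

The first is the *number* $K$ of distinct gaps, which governs typical trajectories. With known covariance and gaps $1,\ldots,K$, we find the exact power of $\sigma^2$ in the asymptotic variance for every $K$. It is about $2\sqrt{d/K}$ when $d/K$ is large. For $d=14$, the variance grows as $\sigma^{10}$ with gaps of two or three days and as $\sigma^4$ with all gaps. These two rates also hold when the stationary covariance is unknown.

The second is the largest *spacing* between gaps, which governs the worst case. For every design, it determines the worst exponent for the trajectory and the first test day together, up to a constant factor. The hard trajectories are those with linear decline, the usual description of viral clearance on the Ct scale (Kissler et al., 2021). For these, many short gaps cannot replace a few well-spread ones.

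Section 2 sets up the model, and Section 3 relates information to moments. Sections 4 and 5 treat typical and worst-case trajectories. Section 6 evaluates several designs for $d=14$, and Section 7 discusses limitations. Two rank computations are deferred to the appendices.

## 2 Model

Let $d\ge6$ and $L=d-1$. The outcome on day $j$ after infection is $Y_j=\theta_j+\epsilon_j$, $j=1,\ldots,2d-1$, where $\epsilon\sim\mathcal N(0,\Sigma)$ and $\theta_j=\theta_d$ for $j\ge d$. The first test is taken on an unobserved day $X\in\{1,\ldots,d\}$, with $P(X=j)=q_j$. The second is taken $\Delta$ days later. The variables $X,\Delta,\epsilon$ are independent, and we observe $n$ independent copies of $(Y_X,Y_{X+\Delta},\Delta)$. The *design* is the support of $\Delta$,
$$S=\{k_1<\cdots<k_K\}\subseteq\{1,\ldots,L\}.$$

The true covariance is $\Sigma=\sigma^2R$, where $R$ is a fixed positive definite Toeplitz correlation matrix with lag-$k$ entry $\rho_k$. We distinguish three models by what the analyst assumes:

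- In the *known* model, $\Sigma$ is given.
- In the *stationary* model, $\Sigma$ is an unknown Toeplitz matrix.
- In the *unconstrained* model, the only restriction is $\Sigma_{jj}=\Sigma_{dd}$ for $j\ge d$.

An AR(1) model with unknown parameters lies between the first two. Throughout, we assume the two conditions of Woodbridge et al. (2023), which for equal variances read:

- **Condition 1.** The means $\theta_1,\ldots,\theta_d$ are distinct.
- **Condition 2.** All of $q_1,\ldots,q_d$ are positive.

A *direction* is a tangent vector $\xi=(\dot\theta,\dot q,\dot\Sigma)$ of the model, so $\sum_j\dot q_j=0$. In the stationary model only the variance and the covariances at gaps in $S$ enter the likelihood. We therefore identify $\dot\Sigma$ with their increments $\dot v$ and $\dot c_k$, $k\in S$.

Let $f_k$ be the density of a pair with gap $k$, and let $\dot f_k$ be its derivative along $\xi$. Define
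$$I(\xi)=\sum_{k\in S}P(\Delta=k)\int\frac{\dot f_k^2}{f_k},\qquad
V_\theta=\sum_{j=1}^d\sup_\xi\frac{\dot\theta_j^2}{I(\xi)},\qquad
V=V_\theta+\sum_{j=1}^d\sup_\xi\frac{\dot q_j^2}{I(\xi)},$$
with $0/0=0$. Then $V_\theta/n$ and $V/n$ are the Cramér–Rao bounds for the mean squared errors of $\theta$ and of $(\theta,q)$. They bound the local asymptotic minimax risk of every estimator, and they are the asymptotic variances of efficient estimators (van der Vaart, 1998, Chapter 8).

## 3 Information and Moments

For a direction $\xi$, a gap $k$ and a smooth function $F(x,y)$, put
$$\Lambda_kF=\sum_{j=1}^d\Big\{\dot q_jF+q_j\big(\dot\theta_jF_x+\dot\theta_{j+k}F_y\big)+\frac{q_j}{2}\big(\dot\Sigma_{jj}F_{xx}+2\dot\Sigma_{j,j+k}F_{xy}+\dot\Sigma_{j+k,j+k}F_{yy}\big)\Big\},$$
where the $j$th term is evaluated at $(\theta_j,\theta_{j+k})$.

Say that $\xi$ is *hidden at order $r$* if $\Lambda_kF=0$ for all $k\in S$ and all polynomials $F$ of degree at most $r$. Define two exponents:

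- $e_\theta$ is the least $r$ at which every hidden direction has $\dot\theta=0$.
- $e$ is the least $r$ at which every hidden direction has $\dot\theta=0$ and $\dot q=0$.

Both are finite by Proposition 4 below. They are unchanged when a constant is added to all the means. They cannot decrease when gaps are removed or the covariance model is enlarged.

Part (a) of the next lemma is the known link between information and moments (Fan et al., 2024; Balanov et al., 2026). We prove it because $q$ and $\Sigma$ are unknown here. The Hermite expansion in the proof is standard; see Wu and Yang (2020). Set
$$\lambda=\sigma^2\min_{k\in S}(1-|\rho_k|),\qquad A^2=2\big(\max_j\theta_j-\min_j\theta_j\big)^2/\lambda .$$

**Lemma 1.** *(a) For $\sigma\ge1$ we have $V_\theta\asymp\sigma^{2e_\theta}$ and $V\asymp\sigma^{2e}$, with constants that do not depend on $\sigma$.*

*(b) Suppose a direction with $\dot\theta\ne0$, $\dot q=0$ and $\dot\Sigma=0$ is hidden at order $r\ge1$. Then, for every $\sigma>0$,*
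$$V_\theta\ \ge\ \frac{\lambda\,r!}{2(r+1)A^{2r}}\exp(-3A^2/2).\tag{1}$$

*Proof.* Fix $k$. Let $\Gamma$ be the $2\times2$ noise covariance and $\mu$ the mean of the pair. Put $m(x,y)=\Gamma^{-1/2}((x,y)^T-\mu)$ and $m_j=m(\theta_j,\theta_{j+k})$, so that $\|m_j\|\le A$ and $\sum_jq_jm_j=0$.

After this change of coordinates, $f_k(z)=\sum_jq_j\varphi(z-m_j)$, where $\varphi$ is the standard normal density on $\mathbb R^2$. Jensen's inequality gives $f_k\ge\exp(-A^2/2)\varphi$. The heat equation gives $\dot f_k(z)=\Lambda_k[\varphi(z-m)]$. Expanding $\varphi(z-m)=\varphi(z)\sum_\alpha H_\alpha(z)m^\alpha/\alpha!$ in Hermite polynomials, we obtain
$$\int\frac{\dot f_k^2}{f_k}\le\exp(A^2/2)\sum_\alpha\frac{(\Lambda_km^\alpha)^2}{\alpha!}.\tag{2}$$

The polynomials $\sigma^{|\alpha|}m^\alpha$ do not depend on $\sigma$. For a fixed direction hidden at order $r$, the terms with $|\alpha|\le r$ vanish, and the others satisfy $|\Lambda_km^\alpha|\le(C/\sigma)^{|\alpha|}$. Hence $I(\xi)=O(\sigma^{-2r-2})$. Taking $r=e_\theta-1$ or $r=e-1$ proves the lower bounds in (a).

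Conversely, $\Lambda_km^\alpha=\int H_\alpha\dot f_k$, and $\int H_\alpha^2f_k$ is bounded for $\sigma\ge1$. By Cauchy–Schwarz, each fixed polynomial $F$ of degree at most $r$ satisfies $(\Lambda_kF)^2\le C_F\sigma^{2r}I(\xi)$ for all $\xi$. A coordinate of $\xi$ that vanishes on all directions hidden at order $r$ is a linear combination of finitely many such $\Lambda_kF$. This proves the upper bounds.

For (b), scale the direction so that $\max_j|\dot\theta_j|=1$. The terms of degree $s+1$ in (2) sum to
$$\frac{\|\Lambda_km^{\otimes(s+1)}\|^2}{(s+1)!}\le\frac2\lambda\,\frac{(s+1)A^{2s}}{s!}.$$
Only $s\ge r$ contributes. Since $\binom{r+i}{i}\ge1+i/(r+1)$, we have
$$\sum_{s\ge r}\frac{(s+1)A^{2s}}{s!}\le\frac{(r+1)A^{2r}}{r!}\exp(A^2).$$
Now use $V_\theta\ge1/I(\xi)$. ∎

We have $\Lambda_k1=0$, and $\Lambda_kx^a$ does not depend on $k$. Being hidden at order $r$ therefore amounts to
$$N(r)=r+K\binom{r+1}{2}$$
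linear equations. There is one for each of $x,\ldots,x^r$, and one for each gap and each $x^ay^c$ with $c\ge1$ and $a+c\le r$.

**Proposition 1.** *In all three models, for every design and every parameter, $e_\theta\ge2$. If $r\ge1$ and $N(r)<d$, then $e_\theta>r$ and (1) holds.*

*Proof.* Take $\dot\Sigma=0$. Even if all gaps are used, the equations at order one are
$$\sum_j(\dot q_j\theta_{j+k}+q_j\dot\theta_{j+k})=0,\qquad k=0,\ldots,L.$$
They are triangular in $\dot\theta$, with diagonal entries $q_1,\ldots,q_1,1$. Choose $\dot q$ with $\sum_j\dot q_j\theta_j\ne0$ and solve for $\dot\theta$. The solution is nonzero, so $e_\theta\ge2$.

For the second claim, also take $\dot q=0$. This leaves fewer than $d$ equations in $d$ unknowns. ∎

We may take $r=\lfloor\sqrt{2d/K}\rfloor-2$ whenever this is positive. So if the noise level $\lambda$ and the range of the trajectory are fixed and $d/K$ is large, every trajectory has
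$$V_\theta\ge\exp\big(c\sqrt{d/K}\,\log(d/K)\big),$$
where $c>0$ is an absolute constant. The direction used has $\dot q=0$ and $\dot\Sigma=0$, so knowing $q$ and $\Sigma$ would not help.

## 4 Typical Trajectories

### 4.1 The exact exponent

In this section let $\nu=0$ in the known model and $\nu=1$ in the stationary model, and put $B_r=\binom{r+1}{2}-\nu$. Let $r_0$ be the least $r\ge2$ such that
$$r+KB_r\ge2d-1+\nu.\tag{3}$$
This inequality says that $N(r)$ is at least the number of unknown parameters.

Counting alone does not determine the exponent. If the first test is late, a long gap places the second test in the steady state, where it adds nothing about that day. The following condition ensures that enough short gaps are available.

- **Condition 3 (at order $r$).** For $i=1,\ldots,K$, we have $2k_i\le r+(i-1)B_r$.

It holds, for example, if $k_1\le r/2$ and successive gaps differ by at most $B_r/2$.

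Below, "almost everywhere" means outside a proper algebraic subset of the values of $(\theta,q)$. In particular, the results cover almost every strictly unimodal trajectory.

**Proposition 2.**

*(a) In the known and stationary models, $e\ge r_0$ for every design and every parameter.*

*(b) In either model, if $r_0\ge3+\nu$ and Condition 3 holds at order $r_0$, then $e_\theta=e=r_0$ almost everywhere.*

*(c) In the known model with $S=\{1,\ldots,K\}$, we have $e_\theta=e=r_0$ almost everywhere, for every $K\le d-1$.*

*(d) In the known model with any design, let $r_1$ be the least $r\ge r_0$ such that $k_i\le r+(i-1)B_r$ for all $i$. Then $r_1\le e\le2r_1$ almost everywhere.*

Part (b) applies to every fixed design once $d$ is large enough. By (a) and (c), $r_0$ is the smallest value of $e$ that $K$ gaps can achieve in the known model. The main step is the following lemma, proved in Appendix I.

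**Lemma 2.** *Let $r\ge3+\nu$ satisfy (3) and Condition 3. Then, almost everywhere:*

*(i) no nonzero direction is hidden at order $r$;*

*(ii) no nonzero direction with $\dot\theta=0$ is hidden at order $r-1$.*

*Proof of Proposition 2.* (a) For $r_0=2$, use Proposition 1. Otherwise there are fewer equations than unknowns at order $r_0-1\ge2$, so some nonzero direction is hidden. It cannot have both $\dot\theta=0$ and $\dot q=0$. Indeed, in the stationary model we would then get $\dot v=\Lambda_kx^2=0$ and $\dot c_k=\Lambda_k(xy)=0$.

(b) Lemma 2(i) gives $e\le r_0$. By Lemma 2(ii), the hidden direction found in (a) has $\dot\theta\neq0$. Thus $e_\theta\ge r_0$.

(c) If $r_0\ge3$, Condition 3 holds and (b) applies. If $r_0=2$, Appendix II shows that $e\le2$ almost everywhere, and Proposition 1 gives $e_\theta\ge2$.

(d) Consider directions with $\dot\theta=0$ and with $\dot q$ supported on days $d-k_i,\ldots,d$. They form a space of dimension $k_i$. On these days $\theta_{j+k}=\theta_d$ for all $k\ge k_i$, so such gaps add no equations to those for $x,\ldots,x^r$. A nonzero direction is therefore hidden whenever $k_i>r+(i-1)B_r$. Together with (a), this gives $e\ge r_1$. Finally, $r=2r_1$ satisfies the assumptions of Lemma 2. ∎

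The lower bound also has a finite-sample form.

**Corollary 1.** *In the known model, under the assumptions of Proposition 2(b) or (c), every nonempty open set of parameters contains two points with different trajectories and the following property. As $\sigma\to\infty$, the total variation distance between their sampling laws tends to zero whenever $n=o(\sigma^{2r_0})$.*

*Proof.* Consider the map from $(\theta,q)$ to the moments $\sum_jq_jF(\theta_j,\theta_{j+k})$ of degree less than $r_0$. Choose a point where $e_\theta=r_0$ and the Jacobian has locally constant rank. The level set through this point is locally a manifold whose tangent vectors are the directions hidden at order $r_0-1$. It therefore contains a nearby point with a different $\theta$.

Apply the derivation of (2) with $\Lambda_k$ replaced by the difference of the two mixing measures. The $\chi^2$ divergence for one individual is $O(\sigma^{-2r_0})$, which proves the claim. ∎

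### 4.2 The cost of omitting one gap

By Proposition 2(c), the gaps $1,\ldots,K$ reach the exponent 2 in the known model exactly when $K\ge(2d-3)/3$. When the covariance must be estimated, every gap is needed.

**Proposition 3.** *In the stationary model, almost everywhere, $e_\theta=e=2$ if $S=\{1,\ldots,d-1\}$, and $e_\theta\ge3$ for every other design.*

*Proof.* Take $\theta_d=0$. At order two, $\dot c_k$ enters only the equation for $xy$ at gap $k$, and that equation can always be solved for it. The remaining equations, for $k\in S\cup\{0\}$, are
$$\sum_j(\dot q_j\theta_{j+k}+q_j\dot\theta_{j+k})=0,\qquad
\sum_j(\dot q_j\theta_{j+k}^2+2q_j\theta_{j+k}\dot\theta_{j+k})+\dot v=0 .$$

List these pairs of equations for all of $k=L,L-1,\ldots,0$. The first pair reads $\dot\theta_d=\dot v=0$. Each later pair introduces the two unknowns $\dot q_{L-k}$ and $\dot\theta_{k+1}$, with determinant $q_1\theta_L(2\theta_{k+1}-\theta_L)$. The full system is thus block triangular and nonsingular almost everywhere, so $e\le2$.

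If gap $k$ is omitted, set the unknowns of the earlier blocks to zero, take $\dot\theta_{k+1}=1$, and solve the later blocks. The resulting direction is hidden at order two. ∎

## 5 Worst-Case Trajectories

The identifiability result of Woodbridge et al. (2023) covers every parameter satisfying Conditions 1–2, so it is natural to ask for the largest exponent over this class. Put $k_0=0$, $k_{K+1}=L$, and
$$g=\max_{0\le i\le K}(k_{i+1}-k_i).$$

**Proposition 4.** *For every design and every parameter, $e\le2g+1$ in the known model, and $e\le4g+1$ in the stationary and unconstrained models. If $\theta_j$ is linear in $j$ on days $1,\ldots,d$, then $e\ge g$ for every $q$, in all three models.*

*Proof.* **Lower bound.** Let $k_{i+1}-k_i=g$. For every $k\in S$, the point $(\theta_j,\theta_{j+k})$ is an affine function of $j$ on the days $d-k_{i+1},\ldots,d-k_i$. On these $g+1$ days take $\dot q$ equal to $(-1)^l\binom gl$, $l=0,\ldots,g$, and set all other coordinates to zero. Then $\Lambda_kF$ is a $g$th difference of a polynomial in $j$ of degree at most $\deg F$. This direction is hidden at order $g-1$.

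**Known covariance.** Take $\theta_d=0$, and let $\xi$ be hidden at order $2g+1$. At gap $k_K$, apply $\Lambda_{k_K}$ to $F=y\prod_{i=k_K+1}^L(y-\theta_i)^2$. The result is a positive multiple of $\dot\theta_d$, so $\dot\theta_d=0$.

We now prove, for $k=k_{K+1},k_K,\ldots,k_1$, that
$$\dot q_j=\dot\theta_j=0\quad(j\le L-k),\qquad\dot\theta_i=0\quad(i>k).\tag{4}$$
This holds for $k=L$. Suppose it holds for $k'$, and let $k<k'$ be the preceding gap. If $F$ is divisible by $y$, days $j>L-k$ contribute nothing to $\Lambda_kF$. Among the other days:

- $\dot q_j$ and $\dot\theta_j$ can be nonzero only for $j\in P=\{L-k'+1,\ldots,L-k\}$;
- $\dot\theta_{j+k}$ can be nonzero only for $j\in Q=\{1,\ldots,k'-k\}$.

Fix $j_0\in P\cup Q$. For an affine function $\ell$, let
$$F=\ell(x,y)\,y\prod_{j\in P\setminus\{j_0\}}(y-\theta_{j+k})\prod_{j\in Q\setminus\{j_0\}}(x-\theta_j).$$
Its degree is at most $2g+1$. We have $F=F_x=0$ on the days in $P\setminus\{j_0\}$, and $F=F_y=0$ on the days in $Q\setminus\{j_0\}$. So only day $j_0$ contributes to $\Lambda_kF$. By Condition 1, the choice of $\ell$ makes $(F,F_x,F_y)$ arbitrary on that day. Hence $\dot q_{j_0}=\dot\theta_{j_0}=\dot\theta_{j_0+k}=0$, which proves (4) for $k$.

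Only the days $L-k_1+1,\ldots,L$ remain. A polynomial $F(x)$ of degree at most $2k_1$ with $F(0)=0$ can take arbitrary values and first derivatives at their $k_1$ means. Thus $\xi=0$.

**Unconstrained covariance.** Let $\xi$ be hidden at order $4g+1$. Use $F=G(y)$ for $k\in S$, and use $F=G(x)$ for $k=0$. The equations become
$$\sum_j\Big\{\dot q_jG(\theta_{j+k})+q_j\dot\theta_{j+k}G'(\theta_{j+k})+\frac{q_j}{2}\dot\Sigma_{j+k,j+k}G''(\theta_{j+k})\Big\}=0 .$$
We show, for $k=k_K,\ldots,k_0$, that $\dot q_j=0$ for $j\le L-k$ and that $\dot\theta_i=\dot\Sigma_{ii}=0$ for $i>k$.

At $k=k_K$ there are at most $g+1$ distinct nodes. Hermite interpolation of $G,G',G''$ at these nodes needs degree at most $3g+2\le4g+1$, and it gives the claim.

At each later step, the new unknowns $\dot q_j$ multiply values of $G$ at no more than $g$ nodes. The new unknowns $\dot\theta_i$ and $\dot\Sigma_{ii}$ multiply $G'$ and $G''$ at no more than $g$ nodes. Adding the requirement $G(\theta_d)=0$ gives at most $4g+1$ Hermite conditions, so the new unknowns vanish. The case $k=0$ gives $\dot\theta=0$ and $\dot q=0$. The stationary model is a submodel. ∎

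Both ends of the range $[g,2g+1]$ are essentially attained in the known model.

- If $S=\{d-1\}$, directions with $\dot\theta_d=0$ have $2L$ coordinates and face only $r$ equations. Hence $e\ge2g$.
- If $S=\{g,\ldots,d-1\}$ with $3\le g\le L/2$, the induction reaches (4) with $k=g$ using degree three, and this gives $\dot\theta=0$. The remaining $g$ weights need only degree $g$. Hence $e\le g$.

The lower bound in Proposition 4 perturbs $q$. The trajectory itself is also hard to estimate, including when it rises to a peak and then declines.

**Proposition 5.** *Let $q_j=1/d$, and let $\theta_j$ be linear on days $1,\ldots,p$ and on days $p,\ldots,d$. Put*
$$h=\Big\lceil\frac{L}{4K+2}\Big\rceil\ \text{ if }1<p<d,\qquad h=\max\Big\{\Big\lceil\frac{L}{2K+1}\Big\rceil,\ d-2k_K\Big\}\ \text{ if }p=1 .$$
*In all three models $e_\theta\ge h$. If $h\ge2$, then (1) holds with $r=h-1$.*

*Proof.* For a direction with $\dot q=0$, $\dot\Sigma=0$ and $\dot\theta_d=0$,
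$$\Lambda_kF=\frac1d\sum_{i=1}^L\dot\theta_i\Big\{F_x(\theta_i,\theta_{i+k})+\mathbb 1_{i>k}F_y(\theta_{i-k},\theta_i)\Big\}.$$
Cut $\{1,\ldots,L\}$ after $k$ and after $d-k$, for each $k\in S$. If $p>1$, also cut after $p$ and after each $p\pm k$. Some piece contains $h$ consecutive days. On that piece, the expression in braces is a polynomial in $i$ of degree less than $\deg F$. Take $\dot\theta$ equal to $(-1)^l\binom{h-1}{l}$, $l=0,\ldots,h-1$, on these days and zero elsewhere. This direction is hidden at order $h-1$. ∎

Evenly spread gaps give $g\le\lceil L/(K+1)\rceil$. By Propositions 4 and 5, the best worst-case exponent with $K$ gaps is therefore of order $d/K$. This holds in all three models, both for $\theta$ and for $(\theta,q)$. By contrast, the gaps $1,\ldots,K$ have worst-case $e\ge d-1-K$ and $e_\theta\ge d-2K$.

## 6 Designs for Viral Load Data

The table evaluates Propositions 1–4 and Lemma 2 at $d=14$, the value in the simulations of Woodbridge et al. (2023). An entry $r$ means an asymptotic variance of order $\sigma^{2r}/n$. The two typical columns apply to both $e_\theta$ and $e$.

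| Gaps in days | Typical, known $\Sigma$ | Typical, stationary $\Sigma$ | Worst-case $e$, known $\Sigma$ |
|---|---|---|---|
| 1 | 6 | 7 | 12 to 25 |
| 2, 3 | 5 | 5 | 10 to 21 |
| 1, …, 7 | 3 | 3 or 4 | 6 to 13 |
| 1, 4, 7, 10 | 3 | 4 | 3 to 7 |
| 1, …, 13 | 2 | 2 | 2 or 3 |

The second and last rows agree with the ranking found in those simulations. The third row covers about 90% of the pairs in the Israeli data analysed there. With known covariance, the four gaps in the fourth row have the same typical exponent as all seven gaps of the first week.

## 7 Discussion

When every daily mean is a free parameter, the choice of gaps sets a limit that no fitting algorithm can overcome. With an unknown stationary covariance, using every gap is necessary and sufficient for the best typical exponent. When only a few gaps are feasible, spreading them over the whole course of infection gives the best worst-case exponent up to a constant factor.

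The exponents describe local estimation with $d$ known, as $n$ grows first and $\sigma$ grows afterwards. Their constants depend on the parameter and on the probabilities of the gaps, and may matter at moderate noise. The bound (1) holds at every noise level, but it is informative only when $r$ is large compared with $A^2$. A correctly specified low-dimensional curve, such as the Gamma family of Woodbridge et al. (2023), is not subject to these bounds.

Some cases remain open. For designs not covered by Proposition 2(b) or (c), we determine the typical $e$ in the known model only within a factor of two. In the stationary model with $r_0=3$, we obtain only $e\in\{3,4\}$, under Condition 3 at order four. We have not computed the typical exponent in the unconstrained model.

## References

Abbe, E., Bendory, T., Leeb, W., Pereira, J. M., Sharon, N. and Singer, A. (2019). Multireference alignment is easier with an aperiodic translation distribution. *IEEE Transactions on Information Theory* 65.

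Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry* 4.

Améndola, C., Ranestad, K. and Sturmfels, B. (2018). Algebraic identifiability of Gaussian mixtures. *International Mathematics Research Notices* 2018.

Balanov, A., Bendory, T. and Edidin, D. (2026). The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.

Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. S. (2023). Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis* 66.

Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra* 212.

Fan, Z., Lederman, R. R., Sun, Y., Wang, T. and Xu, S. (2024). Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. *Annals of Statistics* 52.

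Kissler, S. M. et al. (2021). Viral dynamics of acute SARS-CoV-2 infection and applications to diagnostic and public health strategies. *PLoS Biology* 19.

Perry, A., Weed, J., Bandeira, A. S., Rigollet, P. and Singer, A. (2019). The sample complexity of multireference alignment. *SIAM Journal on Mathematics of Data Science* 1.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Woodbridge, Y., Mandel, M., Goldberg, Y. and Huppert, A. (2023). Estimating mean viral load trajectory from intermittent longitudinal data and unknown time origins. arXiv:2308.08902.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Zehni, M., Do, M. N. and Zhao, Z. (2018). Multi-segment reconstruction using invariant features. arXiv:1802.08950.

## Appendix I: Proof of Lemma 2

We isolate one term of a determinant by giving the parameters very different sizes. This follows the tropical approach of Draisma (2008). Here the sizes of the components cannot be chosen separately, because all components are read from one sequence. We use the doubly exponential sequence $\theta_j=t^{\beta^j}$.

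Write $y_k$ for the variable $y$ at gap $k$. The equations $\Lambda_kF=0$ form a matrix with rows $x^ay_k^c$, where the rows $x^a$ are assigned gap $0$ and $c=0$. Its columns correspond to $\dot q_j$ and $\dot\theta_j$ for $j\le L$, to $\dot\theta_d$, and, if $\nu=1$, to $\dot v$ and the $\dot c_k$.

The entries are polynomials in $(\theta,q)$. It therefore suffices to find one real point, admissible or not, where the required columns are independent. We may also rescale columns and pass to limits, since rank cannot increase in a limit. Take $\theta_d=0$.

**Step 1: the steady state and covariance columns.** Replace $q_j$ by $\varepsilon q_j$ for $j\le L$, divide the corresponding $\dot\theta_j$ columns by $\varepsilon$, and let $\varepsilon\to0$. The first $2L$ columns keep their form, and $q_d\to1$. The other columns tend to indicator vectors:

- $\dot\theta_d$ gives the indicator of the rows $x$ and $y_k$, $k\in S$;
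- $\dot v$ gives the indicator of the rows $x^2$ and $y_k^2$, $k\in S$;
- $\dot c_k$ gives the indicator of the row $xy_k$.

Subtract the row $y_{k_K}$ from the other linear rows, and delete it together with the column $\dot\theta_d$. If $\nu=1$, do the same with the row $y_{k_K}^2$, the other pure squares and the column $\dot v$. Also, if $\nu=1$, delete each row $xy_k$ together with the column $\dot c_k$. There remain $r+KB_r-1-\nu\ge2L$ rows, and we must show that the remaining $2L$ columns are independent.

**Step 2: two columns for each day.** The column $\dot\theta_j$ has entries
$$q_jF_x(\theta_j,\theta_{j+k})+\mathbb 1_{j>k}\,q_{j-k}F_y(\theta_{j-k},\theta_j).$$
Put $q_j=\tau^j$, multiply this column by $\theta_j/q_j$, and let $\tau\to\infty$. Apart from the subtractions in Step 1, the row $x^ay_k^c$ now has the entries
$$\theta_j^a\theta_{j+k}^c,\qquad a\,\theta_j^a\theta_{j+k}^c$$
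in the two columns of day $j$.

Set $\beta=r+1$ and $\theta_j=t^{\beta^j}$ for $j\le L$. Give the row the *score* $\phi=a+c\beta^k$. If $j+k\le L$, its entries on day $j$ are $t^{\beta^j\phi}$ and $a\,t^{\beta^j\phi}$, up to higher powers of $t$ that come from the subtractions. If $j+k>L$, both entries vanish.

Consider the $2\times2$ minor on day $j$ of two rows with exponents $a,a'$ and scores $\phi,\phi'$. When neither row vanishes on that day, this minor is
$$(a'-a)\,t^{\beta^j(\phi+\phi')}+\text{higher powers of }t.\tag{5}$$
It is identically zero if $a=a'=0$.

**Step 3: choosing the rows.** List the remaining rows by gap, then by $c$, then by $a$. The scores are strictly increasing integers along this list.

Since $r\ge3+\nu$, two neighbours have the same $a$ only when they are $y_k^r$ and $y_{k'}$, for successive gaps $k<k'<k_K$. In that case the next two rows are $x^{1+\nu}y_{k'}$ and $x^{2+\nu}y_{k'}$.

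Take the first $2L$ rows and split them into consecutive pairs, numbered $1,\ldots,L$. Call a pair *bad* if its two rows have the same $a$, which is then $0$. If the last pair is bad, replace its second row by the next row in the list. Every bad pair now has an index $1<i<L$, and no two bad pairs are adjacent.

Assign pair $i$ to day $L+1-i$. By Condition 3, a row with gap $k$ has at least $2k$ predecessors. It therefore lies in a pair with $i\ge k+1$, and it does not vanish on its assigned day.

For each bad $i$, exchange the second row of pair $i$ with the first row of pair $i+1$. The exchanged rows have the same gap, so still no row vanishes on its day. Every pair now has two different values of $a$. Call this the *repaired* assignment.

**Step 4: the lowest power of $t$.** By Laplace expansion, the determinant of the chosen rows is a signed sum over all assignments of two rows to each day. Each term is a product of $L$ minors.

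For an assignment, let $T_i$ be the total score of the rows given to days $L,\ldots,L+1-i$, and let $T_0=0$. By (5), its term is divisible by $t^W$, where
$$W=\sum_{i=1}^L\beta^{L+1-i}(T_i-T_{i-1})=\beta T_L+\sum_{i=1}^{L-1}D_iT_i,\qquad D_i=(\beta-1)\beta^{L-i}.$$
The total $T_L$ is the same for all assignments. Each $T_i$ is minimized exactly when these days receive the first $2i$ chosen rows. Let $E_i\ge0$ be the excess of $T_i$ over this minimum.

Suppose the term is nonzero, and let $i$ be bad. We cannot have $E_{i-1}=E_i=0$, since the bad pair would then occupy one day and give a zero minor. There are two cases.

- If $E_i>0$, then $E_i\ge1+\nu$, the difference between the scores of rows $2i+1$ and $2i$. Equality holds only if the first $2i$ rows are altered by exchanging exactly these two.
- If $E_i=0$, then $D_{i-1}E_{i-1}\ge\beta D_i>(1+\nu)D_i$.

The sets $\{i-1,i\}$ are disjoint for different bad $i$. Hence
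$$\sum_{i=1}^{L-1}D_iE_i\ge(1+\nu)\sum_{i\text{ bad}}D_i,$$
with equality only for the repaired assignment. By (5), the coefficient of $t^W$ in the term of that assignment is nonzero, and no other term can cancel it. The determinant is therefore a nonzero polynomial in $t$. This proves (i).

**Step 5: part (ii).** For $r\ge3+\nu$ we have $B_{r-1}\ge B_r/2$. Thus (3) and Condition 3 imply
$$(r-1)+KB_{r-1}-1-\nu\ge L,\qquad k_i\le(r-1)+(i-1)B_{r-1}.$$
Repeat Step 1 at order $r-1$, and keep only the $L$ columns $\dot q_j$. Take the first $L$ rows of the ordered list, and assign row $i$ to day $L+1-i$. A row with gap $k$ has at least $k$ predecessors, so it does not vanish on its day.

With $\theta_j=t^{\beta^j}$, the strict rearrangement inequality shows that this assignment alone gives the lowest power of $t$ in the determinant. The columns for $\dot q$, $\dot\theta_d$ and $\dot\Sigma$ are therefore independent almost everywhere, which proves (ii). ∎

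## Appendix II: The Case of Order Two

Let the covariance be known, $S=\{1,\ldots,K\}$ and $r_0=2$. Then $3K\ge2L-1$. Put $s=L-K$, so that $K\ge2s-1$. We may assume $s\ge2$: additional gaps only add equations, and $K=L-2$ satisfies the inequality because $L\ge5$.

Use the limit in Step 1 of Appendix I, before the row subtractions. Evaluate it at
$$q_1=q_s=1,\qquad\theta_1=\theta_L=1,\qquad\theta_s=-1,$$
with all other $q_j$ and $\theta_j$, $j\le L$, equal to zero. Denote the unknowns for the columns $\dot q_j$, $\dot\theta_j$ and $\dot\theta_d$ by $u_j$, $v_j$ and $w$. Terms with indices outside $1,\ldots,L$ are zero. The linear, square and mixed rows give
$$\begin{aligned}
&u_{1-k}-u_{s-k}+u_{L-k}+v_{1+k}+v_{s+k}+w=0, &&0\le k\le K,\\
&u_{1-k}+u_{s-k}+u_{L-k}+2\theta_{1+k}v_{1+k}+2\theta_{s+k}v_{s+k}=0, &&0\le k\le K,\\
&v_{1+k}-v_{s+k}+(u_1+v_1)\theta_{1+k}+(v_s-u_s)\theta_{s+k}=0, &&1\le k\le K.
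\end{aligned}$$
For $1\le k\le K$, the value $\theta_{1+k}$ is nonzero only at $k=s-1$, and $\theta_{s+k}$ is nonzero only at $k=K$. We solve the equations in five groups.

1. For $s\le k\le K-1$ they give $u_{L-k}=0$ and $v_{1+k}=v_{s+k}=-w/2$. Since $K\ge2s-1$, it follows that $v_i=-w/2$ for all $s<i<L$.
2. For $k=K$ they read $u_s+v_L=-w/2$, $u_s+2v_L=0$ and $v_s=u_s+v_L+w/2$. Hence $v_L=w/2$, $u_s=-w$ and $v_s=0$.
3. For $k=s-1$ they read $u_{K+1}-u_1=-w/2$, $u_1+u_{K+1}=0$ and $u_1+v_1=w/2$. Hence $u_1=v_1=w/4$ and $u_{K+1}=-w/4$.
4. For $k=0$, the difference of the two equations is $-2u_s-v_1+3v_s+w=11w/4=0$. So $w=0$, and then $u_L=0$.
5. For $1\le k\le s-2$, the third equation gives $v_{1+k}=0$. The first two then give $u_{s-k}=u_{L-k}=0$.

All unknowns vanish. The matrix therefore has full column rank almost everywhere, and $e\le2$. ∎
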